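# On the Approximability of Degree-Constrained Network Design Problems with Metric Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the design of a spanning tree whose internal vertices have degree $k\ge3$ and whose sum of pairwise path-lengths is minimum. For complete graphs on $n$ vertices whose weights satisfy the triangle inequality, we give a deterministic polynomial-time $O(\log\log n)$-approximation algorithm. The same ratio holds, again for metric weights, for the degree-bounded minimum diameter spanning tree problem and for the Freeze-Tag Problem. It improves on the $O(\sqrt{\log n})$ ratio that Könemann, Levin and Sinha obtained for constant degree bounds. We also prove that, for every fixed $k\ge 3$, the metric sum problem has no polynomial-time approximation scheme unless $\mathcal P=\mathcal{NP}$.

**KEYWORDS**
network design, degree-constrained spanning trees, routing cost, freeze-tag, approximation algorithms.

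## 1 | INTRODUCTION

Let $G=(V,E)$ be a connected graph with $n$ vertices and nonnegative rational edge weights $w$. For a tree $T$ in $G$, let $L_T(u,v)$ be the total weight of the path of $T$ between $u$ and $v$. The *routing cost* of a spanning tree $T$ is $\sum_{u,v\in V}L_T(u,v)$. Its minimization is a basic case of the *Network Design Problem (NDP)*. It is $\mathcal{NP}$-hard [1], but it admits a polynomial-time approximation scheme (PTAS) [2]. That scheme searches among trees with a bounded number of internal vertices, and hence with very large degrees.

Catanzaro, Joret, Pierre and Pisanu [3] introduced the *$k$-NDP*, in which every internal vertex must have degree exactly $k$. They proved it strongly $\mathcal{NP}$-hard for every $k\ge3$, together with several nonlinear variants. This leaves open how much of the approximability of the NDP survives the degree constraint.

For arbitrary weights, nothing survives. Take an instance of the Hamiltonian $s$–$t$ path problem, and attach $k-2$ pendant vertices to every vertex and one more to each of $s$ and $t$. The new graph has a spanning tree with all internal degrees equal to $k$ if and only if the path exists. Giving weight 1 to its edges and an exponentially large weight to its non-edges excludes every polynomial ratio, unless $\mathcal P=\mathcal{NP}$. We therefore assume that $G$ is complete and that $w$ satisfies the triangle inequality.

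Under this assumption, the total *weight* of a degree-bounded spanning tree can be approximated within a constant [4]. Path-lengths are less well understood. The closest earlier work is by Könemann, Levin and Sinha [5], who approximate the minimum *diameter* of a spanning tree of maximum degree $k$ within $O(\sqrt{\log_k n})$. For $k=3$, this problem is equivalent up to constant factors to the *Freeze-Tag Problem* of Arkin, Bender, Fekete, Mitchell and Skutella [6], in which one awake robot must wake up a swarm as early as possible. To our knowledge, the ratio of [5] is the best known for both problems in general metrics, and no sublogarithmic ratio was known for the metric $k$-NDP with constant $k$. Recent work on designing binary trees [7, 8] concerns a different model, in which paths are measured by their number of edges. Table 1 compares the known results with ours.

**TABLE 1** Known and new results for metric weights and fixed $k\ge3$. Lower bounds assume $\mathcal P\ne\mathcal{NP}$.

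| Problem | Known | This article |
|---|---|---|
| Routing cost, no degree bound | PTAS [2] | |
| $k$-NDP | strongly $\mathcal{NP}$-hard for general weights [3] | ratio $O(\log\log n)$; no PTAS |
| Diameter, maximum degree $k$ | ratio $O(\sqrt{\log n})$ [5] | ratio $O(\log\log n)$ |
| Freeze-Tag | ratio $O(\sqrt{\log n})$ [5]; no ratio below $5/3$ [6] | ratio $O(\log\log n)$ |

**Contributions.**
Throughout, $q=k-1$, logarithms without a subscript are binary, and
$$\lambda(m)=\log(2+\log_q m).$$
Let $\Theta^k(V)$ be the set of spanning trees on $V$ whose internal vertices all have degree $k$. For $n\ge3$, it is nonempty exactly when $q$ divides $n-2$.

**Problem 1** (The metric $k$-NDP)**.** Given a metric $w$ on $V$, with $\Theta^k(V)\neq\emptyset$, find $T\in\Theta^k(V)$ that minimizes $\sum_{u,v\in V}L_T(u,v)$.

For $r\in V$, let $D_m(r)$ be the least possible value of $\max_v L_Q(r,v)$ over all trees $Q$ of maximum degree at most $k$ that have $m$ vertices, including $r$. Our main result is that a single tree approximates all these values.

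**Theorem 1.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm with the following property. Given a metric $w$ on $V$, an integer $k\ge3$ and $r\in V$, it returns a spanning tree $T$ of maximum degree at most $k$ such that, for every $m\le n$, the $m$-th smallest of the values $L_T(r,v)$ is at most $C\lambda(m)D_m(r)$. If $\Theta^k(V)\ne\emptyset$, then $T$ can be taken in $\Theta^k(V)$.*

**Theorem 2.** *The metric $k$-NDP and the metric minimum diameter spanning tree problem with maximum degree $k$ admit polynomial-time $O(\lambda(n))$-approximation algorithms, even when $k$ is part of the input. The Freeze-Tag Problem in a finite metric admits a polynomial-time $O(\log\log n)$-approximation algorithm.*

We also show that the PTAS of [2] cannot be extended.

**Theorem 3.** *There is $\varepsilon>0$ such that, for every fixed $k\ge3$, approximating the metric $k$-NDP within $1+\varepsilon$ is $\mathcal{NP}$-hard.*

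We take from [5] the idea that a set of close points can be connected cheaply and then supplies room for many further edges. There, it is applied at one distance scale. We apply it at $O(\log\log n)$ scales. The trees built at one scale serve as building blocks at the next, and we control their geometric radius separately from their height. As a result, the losses at the different scales add up instead of multiplying.

Section 3 contains this construction, which finds a shallow tree on the square root of the desired number of vertices. Section 4 amplifies it to prove Theorem 1. Section 5 proves Theorem 3, and Section 6 derives Theorem 2 and its nonlinear versions.

## 2 | NOTATION AND DEFINITIONS

We allow distinct points of a metric to be at distance zero. Trees may use any subset of $V$ as their vertex-set. In a rooted tree, the *depth* of a vertex is its weighted distance from the root in the tree, and the *height* is the largest depth. When we order vertices by depth, we break ties so that parents precede their children.

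A tree is *$k$-bounded* if its maximum degree is at most $k$. A rooted tree is *$q$-branching* if every vertex has at most $q$ children. Every $q$-branching tree is $k$-bounded. Our algorithms build $q$-branching trees and are compared with $k$-bounded ones.

A vertex with $c$ children in a $q$-branching tree has $q-c$ *ports*. A $q$-branching tree with $M$ vertices thus has $(q-1)M+1>M$ ports. To *attach* a disjoint rooted tree at a port is to make its root a child of the vertex that owns the port. This does not change the depth of any old vertex.

A *heap* is a $q$-branching tree filled level by level. A heap on $q^a$ points of diameter at most $\Delta$ has height at most $a\Delta$. By deleting leaves, any rooted tree can be *trimmed* to a smaller number of vertices without increasing its height.

## 3 | ON THE CONSTRUCTION OF A SHALLOW TREE

In this section the root is not prescribed. We prove the following result.

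**Theorem 4.** *There is a polynomial-time algorithm that takes a metric space $U$ and an integer $g\ge1$, and has the following property. If $U$ contains a rooted $k$-bounded tree $Q$ with $q^{2g}$ vertices and height at most $H$, then the algorithm returns a $q$-branching tree in $U$ with $q^g$ vertices and height at most $146H\log(g+1)$. The algorithm is given neither $Q$ nor $H$.*

We may assume that $q^{2g}\le|U|$. The algorithm generates several candidates, trims them to $q^g$ vertices, and returns one of least height.

The first candidate is a heap on $q^g$ points of a smallest ball that is centered in $U$ and contains that many points. This ball has radius at most $H$, so the heap has height at most $2gH$. This settles the cases $g<16$ and $H=0$. From now on, let $g\ge16$, and let $H>0$ be the height of $Q$.

Let $S=4^J$ be the largest power of 4 not exceeding $g/(4\log g)$, and let $B=4qS$. Then
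$$S>\frac{g}{16\log g},\qquad J\le\frac{\log g}{2},\qquad \big(qB(2g+1)\big)^S\le q^g. \tag{1}$$
The last inequality holds because $qB(2g+1)\le12q^2g^2\le q^2g^3\le q^{4\log g}$.

The largest edge weight of $Q$ lies between $H/|U|$ and $H$. By trying the values $S\ell=2^iw(u,v)$, for $u,v\in U$ and $1\le i\le1+\log|U|$, we may therefore assume that we know a number $\ell$ with
$$H<S\ell\le2H. \tag{2}$$
We set $\ell_j=4^j\ell$.

We call the integers $1,\dots,S$ *periods*. A *profile* is a vector $f=(f_1,\dots,f_S)$ with entries in $\{1,q,\dots,q^{2g}\}$. By (1), there are at most $q^g\le|U|$ profiles, and the algorithm tries all of them.

Fix a profile. An *interval of order $j$*, for $0\le j\le J$, is a set of periods of the form $\{a4^j+1,\dots,(a+1)4^j\}$. For an interval $I$, let $F(I)=\prod_{s\in I}f_s$. A period $s$ is *active* if $f_s>1$, and an interval is *active* if it contains an active period.

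For every active interval $I$, we construct a family of trees, called *$I$-bundles*. Each bundle has a *center*, which is a point of $U$ that need not belong to it.

**Order 0.** For each active period $s$, repeat the following step as long as possible. Choose a point $x\in U$ and $Sf_s$ points within distance $\ell$ of $x$, none of which was chosen earlier for the period $s$. These points form a *group* of period $s$ with center $x$.

Every point lies in at most $S$ groups. Hence any family of groups covers at least a fraction $1/S$ of the sum of its sizes. By Hall's theorem, a bipartite matching computation selects $f_s$ points from each group of period $s$, so that all selected sets, over all periods, are pairwise disjoint. A heap on a selected set is an $\{s\}$-bundle, and its center is that of its group.

**Order $j\ge1$.** Let $I$ be an active interval of order $j$. Let $I_1,\dots,I_p$, with $p\le4$, be its active subintervals of order $j-1$, from left to right. Set
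$$P_1=1,\qquad P_i=F(I_1)\cdots F(I_{i-1}).$$
Repeat the following step as long as possible. Choose a point $x\in U$ and, for every $i\le p$, exactly $P_i$ unused $I_i$-bundles whose centers are within distance $2\ell_j$ of $x$. Mark them as used. Start from the chosen $I_1$-bundle. Then, for $i=2,\dots,p$ in turn, attach the chosen $I_i$-bundles at distinct ports of the tree built before step $i$. The result is an $I$-bundle with center $x$.

The construction takes polynomial time. The next proposition shows that it is well defined.

**Proposition 1.** *Let $I$ be an active interval of order $j$. The $I$-bundles are pairwise disjoint $q$-branching trees. Each has at least $F(I)$ vertices, lies within distance $3\ell_j$ of its center, and has height at most*
$$2\ell\log_qF(I)+18j\ell_j .$$

*Proof.* For $j=0$, the claims follow from the bound on the height of a heap. Let $j\ge1$. The bundles of order 0 are pairwise disjoint, each belongs to a single period, and a bundle is used at most once at the next order. This gives disjointness.

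Before step $i\geq 2$, the tree has at least $P_{i-1}F(I_{i-1})=P_i$ vertices. It thus has enough ports for step $i$. After the last step it has at least $P_pF(I_p)=F(I)$ vertices.

Every vertex is within distance $2\ell_j+3\ell_{j-1}\le3\ell_j$ of the center. Hence every new edge has weight at most $6\ell_j$. A path from the root uses at most three new edges and at most one $I_i$-bundle for each $i$. Its weight is therefore at most
$$18\ell_j+\sum_{i=1}^p\big(2\ell\log_qF(I_i)+18(j-1)\ell_{j-1}\big)\le2\ell\log_qF(I)+18j\ell_j. \qquad\square$$

It remains to show that, for a suitable profile, the construction produces a bundle of order $J$. We first extract a regular structure from $Q$.

For $0\le s\le S$, partition $V(Q)$ into *$s$-blocks* as follows. Each vertex of depth less than $s\ell$ is an $s$-block by itself. The other $s$-blocks are the vertex-sets of the components that remain after these vertices are deleted. The only 0-block is $V(Q)$, and each partition refines the previous one. By (2), all $S$-blocks are singletons.

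Suppose that an $(s-1)$-block $X$ contains at least two $s$-blocks. Then $X$ consists of a vertex $z(X)$ and all its descendants, and
$$(s-1)\ell\le\operatorname{depth}z(X)<s\ell. \tag{3}$$
We call $z(X)$ the *anchor* of $X$. The *core* of $X$ is the set of its vertices of depth less than $s\ell$. The core is a subtree of $Q$ and lies within distance $\ell$ of the anchor. If it has $c$ vertices, then at most $kc-(c-1)=qc+1$ edges lead from it to children outside it. Consequently,
$$X\text{ contains at most }c+qc+1\le2qc\text{ of the }s\text{-blocks}. \tag{4}$$

Given a profile, set $m_s=Bf_s$ if $s$ is active, and $m_s=1$ otherwise. A *selection* for $f$ is a sequence $\mathcal X_0,\dots,\mathcal X_S$ with two properties. First, $\mathcal X_0=\{V(Q)\}$. Second, $\mathcal X_s$ is obtained by choosing exactly $m_s$ of the $s$-blocks inside each member of $\mathcal X_{s-1}$. The proof of the next proposition is a count in the style of the Sauer–Shelah lemma [9].

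**Proposition 2.** *Some profile $f$ with $q^g\le\prod_sf_s\le q^{2g}$ has a selection.*

*Proof.* We say that every $S$-block *admits* the empty vector. An $(s-1)$-block admits $(f_s,\dots,f_S)$ if it contains at least $m_s$ of the $s$-blocks that admit $(f_{s+1},\dots,f_S)$. Let $\Phi(X)$ be the set of vectors admitted by $X$. We claim that every $s$-block $X$ satisfies
$$|X|\le\sum_{f\in\Phi(X)}\ \prod_{i>s}qBf_i. \tag{5}$$
This is clear for $s=S$. Assume it for $s$, and let $X$ be an $(s-1)$-block. For a vector $f=(f_{s+1},\dots,f_S)$, let $\nu(f)$ be the number of $s$-blocks in $X$ that admit $f$. Summing (5) over the $s$-blocks in $X$ gives
$$|X|\le\sum_f\nu(f)\prod_{i>s}qBf_i .$$
If $1\le\nu(f)<qB$, set $f_s=1$. If $\nu(f)\ge qB$, let $f_s$ be the power of $q$ with $Bf_s\le\nu(f)<qBf_s$. In both cases, $X$ admits $(f_s,f)$ and $\nu(f)\le qBf_s$. Distinct vectors $f$ give distinct members of $\Phi(X)$, so (5) holds for $X$.

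Apply (5) to $V(Q)$, which has $q^{2g}$ elements and admits at most $(2g+1)^S$ profiles. By (1), one of them satisfies $\prod_sf_s\ge q^g$. An admitted profile has a selection by definition. Finally, $\prod_sf_s\le\prod_sm_s=|\mathcal X_S|\le q^{2g}$. □

Fix this profile and a selection for it. For an active interval $I$, let $s(I)$ be its first active period, and let $\mathcal X(I)=\mathcal X_{s(I)-1}$. The members of $\mathcal X(I)$ are pairwise disjoint, and each has an anchor and a core.

The greedy construction knows nothing about $Q$, and it may use up the points that $Q$ relies on. The following Hall-type inequality shows that it then creates enough bundles nearby.

**Proposition 3.** *Let $I$ be an active interval of order $j$, and let $\mathcal Y\subseteq\mathcal X(I)$. At least $|\mathcal Y|/4^j$ of the $I$-bundles have their center within distance $4\ell_j$ of the anchor of some member of $\mathcal Y$.*

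*Proof.* We use induction on $j$. Let $I=\{s\}$. By (4), the core of each $X\in\mathcal Y$ has at least $Bf_s/(2q)=2Sf_s$ points, all within distance $\ell$ of $z(X)$. When the construction of the groups of period $s$ stops, fewer than $Sf_s$ of these points lie outside those groups. Otherwise another group could be formed with center $z(X)$.

The cores are disjoint, so the groups of period $s$ contain at least $Sf_s|\mathcal Y|$ of their points. Each group has $Sf_s$ points. Hence at least $|\mathcal Y|$ groups meet these cores, and the center of each such group is within distance $2\ell$ of an anchor.

Now let $j\ge1$, and let $I_1,\dots,I_p$ and $P_1,\dots,P_p$ be as in the construction. Each $X\in\mathcal X(I)$ contains exactly
$$M_i=\prod_{s(I)\le s<s(I_i)}m_s$$
members of $\mathcal X(I_i)$. We have $M_1=P_1=1$. For $i\ge2$, we have $M_i\ge BP_i$, because $I_1$ contains an active period. The anchor of each of these members is $z(X)$ or a descendant of $z(X)$. By (3), the two depths differ by at most $\ell_j$, so the two anchors are within distance $\ell_j$.

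Consider the moment when the construction of the $I$-bundles stops. For each $X\in\mathcal Y$, no further bundle can be formed with center $z(X)$. Thus there is an index $i$ such that at most $P_i-1$ unused $I_i$-bundles have their center within distance $2\ell_j$ of $z(X)$. Choose an index $i$ that serves for a subfamily $\mathcal Y'\subseteq\mathcal Y$ with $|\mathcal Y'|\ge|\mathcal Y|/4$.

Apply the induction hypothesis to the $M_i|\mathcal Y'|$ members of $\mathcal X(I_i)$ that lie inside members of $\mathcal Y'$. It gives at least $M_i|\mathcal Y'|/4^{j-1}$ of the $I_i$-bundles with centers within distance
$$4\ell_{j-1}+\ell_j=2\ell_j$$
of anchors of members of $\mathcal Y'$. At most $(P_i-1)|\mathcal Y'|$ of these bundles are unused. Each of the others is part of an $I$-bundle, whose center is then within distance $4\ell_j$ of such an anchor.

Every $I$-bundle contains exactly $P_i$ of the $I_i$-bundles. The number of $I$-bundles obtained in this way is therefore at least
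$$\frac{M_i/4^{j-1}-P_i+1}{P_i}\,|\mathcal Y'|.$$
For $i=1$, this equals $|\mathcal Y'|/4^{j-1}$. For $i\ge2$, it is at least $(B/4^{j-1}-1)|\mathcal Y'|\ge|\mathcal Y'|$. In both cases it is at least $|\mathcal Y|/4^j$. □

*Proof of Theorem 4.* The remaining candidates are the bundles of order $J$ with at least $q^g$ vertices, over all values of $\ell$ and all profiles. Take $\ell$ as in (2), take the profile of Proposition 2, and let $I=\{1,\dots,S\}$. The interval $I$ is active and $\mathcal X(I)$ is nonempty. By Proposition 3, the number of $I$-bundles is positive. By Proposition 1, such a bundle has at least $q^g$ vertices. By (1) and (2), its height is at most
$$4g\ell+18JS\ell\le\frac{8gH}{S}+36JH\le146H\log g. \qquad\square$$

## 4 | ON THE APPROXIMABILITY OF THE DEPTHS FROM A ROOT

In this section we prove Theorem 1. We first treat a single value of $m$. We apply Theorem 4 in $O(\lambda(m))$ rounds, and a direct analysis would lose a factor $\lambda(m)^2$. We avoid this by comparing each round with only one range of depths of an optimal tree.

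**Proposition 4.** *Given $r$ and $m$, one can compute in polynomial time a $q$-branching tree rooted at $r$, with $m$ vertices and height $O(\lambda(m)D_m(r))$.*

*Proof.* Let $Q$ be a tree attaining $H=D_m(r)$, rooted at $r$. Order its vertices by depth, and let $\delta_i$ be the depth of the $i$-th one. Let $U$ be the smallest ball centered at $r$ that contains $V(Q)$. Its diameter is at most $2H$. The algorithm tries all balls centered at $r$, discards the runs that fail, and keeps a tree of least height. We analyze the run on $U$.

Start with the tree $T=\{r\}$. At the beginning of a round, set
$$M=|V(T)|,\qquad e=\lfloor\log_q(m/M)\rfloor .$$
If $e\ge40$, set $g=\lfloor e/8\rfloor$. Apply Theorem 4 successively $M$ times, each time to the points of $U$ that have not been used so far. Then attach the $M$ resulting trees, which have $q^g$ vertices each, at distinct ports of $T$.

We bound the heights of these trees. Let $M'=Mq^{4g}$, so that $M'\le m$. At the time of any call, at most $2Mq^g$ points have been used. Consider the subtree of $Q$ on its first $M'$ vertices. Delete from it the used points and the first $M$ vertices of $Q$.

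At most $3Mq^g$ vertices are deleted, and the root is among them. Each has at most $k\le 3q/2$ children, so at most $4.5Mq^{g+1}$ components remain. Since $g\ge5$,
$$Mq^{4g}-3Mq^g\ \ge\ q^{2g}\cdot4.5Mq^{g+1}.$$
Hence some component has at least $q^{2g}$ vertices. All its vertices have depth between $\delta_M$ and $\delta_{M'}$ in $Q$. Rooted at its top vertex and trimmed, it meets the hypothesis of Theorem 4 with height at most $\delta_{M'}-\delta_M$. Thus every call succeeds, and the round increases the height of $T$ by at most
$$2H+146\,\lambda(m)\,(\delta_{M'}-\delta_M). \tag{6}$$

Index the rounds by $t$. We have $M_{t+1}=M_t(1+q^{g_t})\le m$ and
$$e_{t+1}\le e_t-g_t\le0.9\,e_t .$$
There are therefore $O(\lambda(m))$ rounds. If round $t+8$ takes place, then $e_{t+8}+1\le0.9^8e_t+1\le e_t/2$, and so
$$M'_t\le M_tq^{e_t/2}\le mq^{-e_t/2}\le mq^{-e_{t+8}-1}<M_{t+8}.$$
Hence, for $t$ in a fixed residue class modulo 8, the intervals $[\delta_{M_t},\delta_{M'_t}]\subseteq[0,H]$ have disjoint interiors. It follows that $\sum_t(\delta_{M'_t}-\delta_{M_t})\le8H$. The sum of (6) over all rounds is thus $O(\lambda(m)H)$.

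When $e<40$, we have $m/M<q^{40}$. We then repeatedly fill all ports of $T$ with arbitrary unused points of $U$, stopping at $m$ vertices. Each complete repetition multiplies the number of vertices by at least $q$. At most 40 repetitions are needed, and they add at most $80H$ to the height. □

We now merge these trees by doubling, as is done for the minimum latency problem [10].

**Proposition 5.** *Let $Q_1,\dots,Q_n$ be $q$-branching trees rooted at $r$, where $Q_m$ has $m$ vertices and height $H_m$. One can compute in polynomial time a spanning $q$-branching tree rooted at $r$ whose $m$-th smallest depth is at most $24H_m$ for every $m$.*

*Proof.* Round every positive $H_m$ up to an integer power of 2, and leave zero values unchanged. Start with $T=\{r\}$, and process the distinct rounded values $\eta$ in increasing order. Let $Q$ be the largest of the trees whose rounded height is $\eta$. We extend $T$ so that it contains $V(Q)$ and has height at most $12\eta$.

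Let $M=|V(T)|$. The forest $Q\setminus V(T)$ has at most $qM$ components, and each has height at most $\eta$. Attach as many of them as possible at the $(q-1)M+1$ ports of $T$. Fewer than $M$ components remain, and we attach them in a second batch at ports of the enlarged tree.

All points involved are within distance $\eta$ of $r$. Each batch therefore adds at most $2\eta+\eta$ to the height. The previous height was at most $6\eta$, so the new height is at most $12\eta$.

Once the rounded value of $H_m$ has been processed, $T$ has at least $m$ vertices of depth at most $24H_m$. These depths never change. The final tree contains $V(Q_n)=V$. □

**Proposition 6.** *Let $n\geq3$, suppose that $q$ divides $n-2$, and let $T$ be a spanning $k$-bounded tree rooted at $r$. One can compute in polynomial time a tree of $\Theta^k(V)$ in which every depth is at most three times its value in $T$.*

*Proof.* Let $A$ consist of the first $(n-2)/q$ vertices of $T$ in order of depth. They induce a subtree containing $r$. Raising all its degrees to $k$ requires
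$$k|A|-2(|A|-1)=n-|A|$$
further edges. We can therefore join each vertex outside $A$ to a vertex of $A$, as a leaf, so that all vertices of $A$ have degree $k$. If $y$ is joined to $x\in A$, its new depth is
$$L_T(r,x)+w(x,y)\le2L_T(r,x)+L_T(r,y)\le3L_T(r,y). \qquad\square$$

Theorem 1 follows by applying Proposition 4 for every $m$, then Proposition 5, and then, when $\Theta^k(V)\neq\emptyset$, Proposition 6. □

## 5 | ON THE $\mathcal{APX}$-HARDNESS OF THE METRIC K-NDP

We prove Theorem 3 by a reduction from the following gap version of bounded 3-dimensional matching. Petrank [11] showed that it is $\mathcal{NP}$-hard for some constants $\gamma>0$ and $b$.

**Problem 2.** We are given $N$ elements and a family of triples, where every element lies in at least one and at most $b$ triples. Distinguish the case in which $N/3$ of the triples partition the elements from the case in which every family of disjoint triples has at most $(1-\gamma)N/3$ members.

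Fix $k$. All asymptotic notation in this section refers to $N\to\infty$.

Consider a graph of *locations* with unit edge lengths. It has a hub $o$, one location for each triple, and one for each element. Each triple is adjacent to $o$ and to its three elements. This graph has diameter at most 4. We place vertices at the locations as follows:

- $\kappa=\lceil N/(3(k-2))\rceil$ vertices at $o$;
- two vertices at each triple;
- $W$ vertices at each element, where $W$ is the least number of the form $1+q+\dots+q^a$ with $W\ge N^2$;
- fewer than $q$ further vertices at one triple, so that $q$ divides $n-2$.

The weight $w(u,v)$ is the distance between the locations of $u$ and $v$. Note that $n=NW+O(N)$. Let $\mu(T)=n^{-2}\sum_{u,v}L_T(u,v)$, where the sum is over ordered pairs.

**Proposition 7.** *In the first case of Problem 2, some $T\in\Theta^k(V)$ has $\mu(T)\le4+o(1)$.*

*Proof.* Join the vertices at $o$ by a path, and root it at one of them. Within the degree bound, this path can take $(k-2)\kappa+2\ge N/3$ further edges. On the vertices at each element, build a heap; by the choice of $W$, all its levels are full.

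For each triple of the partition, join its first vertex to the path, to its second vertex, and to the root of the heap of one of its elements. Join the second vertex to the roots of the other two heaps. Join the remaining $O(N)$ vertices, as leaves, to distinct leaves of the heaps.

The resulting tree is $k$-bounded, and its internal vertices have depth at most 2. If there are $\iota$ internal vertices, their total missing degree is $q\iota-(n-2)$. This number is a multiple of $q$, and it is $O(N)$ by construction. While it is positive, take a heap vertex whose $q$ children are all leaves, and move these leaves to internal vertices of degree less than $k$. This reduces the missing degree by $q$. There are enough such heap vertices, since $W\ge N^2$.

We obtain a tree of $\Theta^k(V)$. All its depths are at most 6, and all but $O(N)$ of them are at most 2. Hence $\mu(T)\le4+o(1)$. □

**Proposition 8.** *In the second case of Problem 2, if $N$ is large enough, every spanning $k$-bounded tree $T$ has $\mu(T)>4+\gamma/10$.*

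*Proof.* Call two vertices *remote* if both are located at elements and $o$ is the only location within distance 2 of both. Remote vertices are at distance 4. Since every element lies in at most $b$ triples, a fraction $1-o(1)$ of all pairs is remote. Call a remote pair $x,y$ *tight* if $L_T(x,y)=4$.

Suppose that $\mu(T)\le4+\beta$, where $\beta=\gamma/10$. Path-lengths are integers, so a fraction at least $1-\beta-o(1)$ of all pairs is tight. By the union bound and averaging, there are a tight pair $x,y$ and a set $Y$ of at least $(1-3\beta-o(1))n$ vertices, each of which is tight with both $x$ and $y$.

For $z\in Y$, the median of $x,y,z$ in $T$ has path-length 2 to each of the three vertices. It is therefore located at $o$. All these medians lie on the path from $x$ to $y$, at path-length 2 from $x$, so they are joined by paths of weight zero. They thus belong to a single component $Z$ of the forest that $T$ induces on the vertices at $o$. At most $(k-2)\kappa+2\le N/3+k$ edges of $T$ leave $Z$.

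The path from $Z$ to any $z\in Y$ has weight 2. If its first edge ends at a triple, then that triple contains the element of $z$. If its first edge ends at an element, then this is the element of $z$. Choosing one triple for each edge that leaves $Z$, we obtain $c\le N/3+k$ triples that cover $N'\ge(1-3\beta-o(1))N$ elements.

Scan these triples, and discard each one that meets an earlier one. A discarded triple covers at most two new elements, so at most $3c-N'$ triples are discarded. The others are pairwise disjoint, and their number is at least
$$N'-2c\ge(1-9\beta-o(1))N/3>(1-\gamma)N/3 .$$
This contradicts the hypothesis. □

Propositions 7 and 8 prove Theorem 3 with $\varepsilon=\gamma/50$. The result also holds for strictly positive metrics, since adding $n^{-2}$ to every edge weight changes $\mu(T)$ by at most $1/n$. □

## 6 | CONSEQUENCES FOR LINEAR, NONLINEAR AND BOTTLENECK OBJECTIVES

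For $r\in V$, let $T_r$ be the tree returned by Theorem 1, taken in $\Theta^k(V)$ whenever this set is nonempty. Let $T^*$ be any spanning $k$-bounded tree. Its first $m$ vertices in order of depth from $r$ form a subtree. Hence $D_m(r)$ is at most the $m$-th smallest depth in $T^*$, and
$$\text{the $m$-th smallest depth in $T_r$ is at most $C\lambda(n)$ times the $m$-th smallest depth in $T^*$.} \tag{7}$$

**On the approximability of the metric $k$-NDP and its nonlinear variants.**
The variants in [3] replace each path-length by an increasing function of it. The same $n$ trees serve for all such functions.

**Theorem 5.** *Let $w$ be a metric. For every nonnegative nondecreasing function $\varphi$ and every spanning $k$-bounded tree $T^*$,*
$$\min_{r\in V}\sum_{u,v\in V}\varphi\big(L_{T_r}(u,v)\big)\le2\sum_{u,v\in V}\varphi\big(2C\lambda(n)L_{T^*}(u,v)\big).$$

*Proof.* We have $L_{T_r}(u,v)\le2\max\{L_{T_r}(r,u),L_{T_r}(r,v)\}$. Together with (7), this gives
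$$\sum_{u,v}\varphi\big(L_{T_r}(u,v)\big)\le2n\sum_v\varphi\big(2L_{T_r}(r,v)\big)\le2n\sum_v\varphi\big(2C\lambda(n)L_{T^*}(r,v)\big).$$
Averaging over $r$ completes the proof. □

Taking $\varphi(x)=x$ shows that the best of the trees $T_r$ is a $4C\lambda(n)$-approximation for the metric $k$-NDP. Taking $\varphi(x)=x^p$ gives the same ratio for the $\ell_p$-norm of the pairwise path-lengths, for every $p\ge1$.

**On the approximability of the diameter.**
Apply (7) with $m=n$ and any root $r$. The diameter of $T_r$ is at most twice its height, and the height of $T^*$ is at most its diameter. Hence $T_r$ is a $2C\lambda(n)$-approximation for the minimum diameter spanning tree problem with maximum degree $k$.

**On the approximability of the Freeze-Tag Problem.**
A wake-up schedule from $r$ corresponds to a spanning tree in which $r$ has one child and every other vertex has at most two. Its makespan is the height of the tree [6]. Such a tree is 3-bounded, so the optimal makespan is at least $D_n(r)$ for $k=3$.

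Proposition 4, with $m=n$, gives a spanning 2-branching tree of height $H=O(\lambda(n)D_n(r))$. If its root has two children, detach one of the two subtrees and attach it at a leaf of the other. The new edge has weight at most $2H$. The result is a wake-up schedule of makespan at most $4H$. This completes the proof of Theorem 2. □

Theorems 2 and 3 leave a gap between a constant and $O(\log\log n)$. We do not know whether the metric $k$-NDP admits a constant-factor approximation for fixed $k$.
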